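\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\tr}{\textup{Tr}\,}
\newcommand{\rk}{\textup{rank}\,}
\newcommand{\eN}{{\mathcal N}}
\newcommand{\eL}{{\mathcal L}}
\newcommand{\eH}{{\mathcal H}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tv}{\widetilde{\vartheta}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Zero-error capacity from inexact codes]{Entanglement-assisted zero-error capacity from inexact codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the entanglement-assisted zero-error capacity of a finite-dimensional quantum channel is the infimum, over $p\in[0,\infty]$, of regularized capacities for codes that may violate the orthogonality conditions, the violation being measured in the Schatten $p$-sense. The term $p=\infty$ is the logarithm of the quantum Lov\'asz number. As a consequence, a rate attained by unitary encodings of a state of full Schmidt rank survives, up to an arbitrarily small loss, all sufficiently small perturbations of the non-commutative graph that preserve its dimension. Starting from commuting Kraus operators, we obtain open sets of channels of fixed Kraus rank on which the zero-error and the ordinary entanglement-assisted capacities are as close as we wish. For classical channels, the capacity is at least the logarithm of the approximate quantum independence number. All the resulting protocols have no error and use finite-dimensional entanglement.
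\end{abstract}

\maketitle

\section{Introduction}

A zero-error code is an exact solution of a system of orthogonality equations. When sender and receiver share entanglement, these equations depend only on an operator system $S$, the non-commutative graph of the channel \cite{DSW}, and the best rate is denoted by $C_{0E}(S)$. Feng and Severini \cite{FS} solved the equations with unitary encodings for channels from pseudocyclic association schemes. They asked what else can be said about the capacity of channels with commuting Kraus operators, and which properties of a channel make entanglement useful. Behind their questions was the conjecture that the capacity is given by the Lov\'asz number.

The quantum Lov\'asz number $\tv$ does give an upper bound \cite{Beigi,DSW}, but the bound is not tight, either for quantum channels \cite{WD} or for classical ones \cite{Sep}. Li and Zuiddam \cite{LZ} express the capacity as a minimum over an abstractly defined asymptotic spectrum; see \cite{MD} for recently found points of this spectrum. The lower bounds that we know of, such as \cite{LMMOR,BBG,FS}, all come from exact solutions built on algebraic structure. They say nothing about a channel which is merely close to a structured one.

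We prove that one need not start from exact solutions. A \emph{relaxed code} may violate the equations, and the violation is recorded by a positive operator $\sigma$. Let $C^{(p)}(S)$ be the best asymptotic rate of relaxed codes with $\tr\sigma^p<\tr\rho^p$, where $\rho$ is the reduced shared state. For $p=0$ we compare ranks, and for $p=\infty$ operator norms. Our main result, Theorem \ref{main}, is that for every $S$
\[
C_{0E}(S)=\inf_{0\le p\le\infty}C^{(p)}(S),\qquad\text{while}\qquad C^{(\infty)}(S)=\log\tv(S).
\]
So the Lov\'asz bound is one end of a family of bounds which is tight as a whole. The formula is regularized and gives no algorithm. Its content is a coding theorem: unrelated inexact codes, one for each $p$, can be assembled into an exact one.

We give three applications. In Section 4 we show that rates attained by unitary codes with invertible $\rho$ are stable under perturbations of $S$ that preserve its dimension. In Section 5 we take up the questions of \cite{FS}. We determine the capacity of a family of channels with commuting Kraus operators, and, when $\dim S$ is maximal, we show that the capacity is continuous there among all channels with the same number of Kraus operators. We also exhibit diagonal operator systems for which entanglement nearly doubles the zero-error capacity, although at most two qubits per use can be sent without it. Section 6 treats classical channels.

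Some of our tools have ancestors. Lemma \ref{cat} is a version, for several pairs of spectra, of results on catalytic majorization \cite{AN,Tur}. The catalyst in Lemma \ref{boost} is that of \cite{DFLY}. The spectral quantities in Lemma \ref{two}(2) occur in lower bounds for chromatic numbers \cite{EW,ETZ}; here they are used to construct codes. The step which produces exactness is Lemma \ref{absorb}.

\section{Non-commutative graphs and relaxed codes}

\subsection{Non-commutative graphs}
All Hilbert spaces are finite dimensional and logarithms are binary. Let $\eH$ be the input space and $n=\dim\eH$. A channel with Kraus operators $F_k$ has the \emph{non-commutative graph} $S=span\{F_k^\dag F_l\}\le\eL(\eH)$. Every subspace with $I\in S=S^\dag$ arises in this way. We write $S^\perp$ for its Hilbert--Schmidt complement. A graph $G$ corresponds to $S_G=span\{|x\rangle\langle y|:x\simeq y\}$, where $\simeq$ means equal or adjacent.

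A \emph{code} of size $M$ consists of operators $X_1,\dots,X_M:R\to\eH\otimes C$, for some spaces $R$ and $C$, such that
\[
X_m^\dag X_m=\rho\ne0\ \text{ for all } m,\qquad X_mX_{m'}^\dag\in S^\perp\otimes\eL(C)\ \text{ for } m\ne m'.
\]
This is the definition of \cite{DSW}, with $X_m=V_m\sqrt\rho$ and $V_m$ a Stinespring isometry of the $m$-th encoding. We do not normalize $\rho$. The largest size of a code is $\ta(S)$, and $C_{0E}(S)=\lim_N\frac1N\log\ta(S^{\otimes N})$. A code is \emph{unitary} if $C=\C$, $R=\eH$ and $X_m=U_m\sqrt\rho$ with $U_m$ unitary; the largest size is then $\ta_U(S)$. The largest rank of a projection $P$ with $PSP=\C P$ is $\alpha_q(S)$. Finally,
\[
\tv(S)=\sup\{\|I+T\|:\ T\in S^\perp\otimes\eL(C)\text{ for some }C,\ I+T\ge0\}.
\]
We use the following facts from \cite{DSW}. The function $\tv$ is multiplicative, $\ta\le\tv$, and $\tv(S_G)$ is the Lov\'asz number $\vartheta(G)$. The function $\ta$ is supermultiplicative, and $\ta(S)\ge2$ unless $S=\eL(\eH)$.

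Let $D_c$ be the algebra of diagonal $c\times c$ matrices. It describes a noiseless classical channel with $c$ symbols. Writing $X_m=\sum_z|z\rangle\otimes X_{m,z}$, we see that a code for $S\otimes D_c$ is a family $(X_{m,z})$ with $\sum_zX_{m,z}^\dag X_{m,z}=\rho$, which satisfies the orthogonality conditions of $S$ for each symbol $z$ separately.

\begin{lemma}\label{side}
If $\ta(S\otimes D_c)\ge c'$, then $C_{0E}(S)\ge\log(c'/c)$.
\end{lemma}
\begin{proof}
If $S=\eL(\eH)$, then $c'\le\tv(S\otimes D_c)=c$ and there is nothing to prove. Otherwise $a_N:=\ta(S^{\otimes N})\to\infty$. With $N$ uses of $S$ we can simulate a noiseless channel with $a_N$ symbols. Split these symbols into groups of $c$, and use the given code with each group and one further use of $S$. This gives $a_{N+1}\ge\lfloor a_N/c\rfloor c'$, so $\liminf a_{N+1}/a_N\ge c'/c$.
\end{proof}

\subsection{Relaxed codes}
For $B\ge0$ and $0\le p<\infty$ put $\nu_p(B)=(\tr B^p)^{1/(1+p)}$, with $\tr B^0=\rk B$, and put $\nu_\infty(B)=\|B\|$. Then $\nu_p(B)$ is continuous in $p\in[0,\infty]$. It is multiplicative on tensor products and subadditive on direct sums, and $\nu_p(tB)\le t\nu_p(B)$ for $t\ge1$. We write $B\preceq B'$ if, for every $k$, the $k$-th largest eigenvalue of $B$ is at most that of $B'$, both lists being extended by zeros. This holds when $B\le B'$, and it implies $\nu_p(B)\le\nu_p(B')$.

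\begin{definition}
A \emph{relaxed code} of size $M$ for $S$ consists of operators $X_m:R\to\eH\otimes C$ and $Y_m:K\to\eH\otimes C$, $1\le m\le M$, such that $X_m^\dag X_m=\rho\neq0$ for all $m$, and
\[
X_mX_{m'}^\dag+Y_mY_{m'}^\dag\in S^\perp\otimes\eL(C)\qquad(m\ne m').
\]
We call $\rho$ its \emph{state} and $\sigma=\sum_mY_m^\dag Y_m$ its \emph{defect}. It is \emph{good at} $p$ if $\nu_p(\sigma)<\nu_p(\rho)$. Let $\ta_p(S)$ be the supremum of the sizes of relaxed codes that are good at $p$, and let
\[
C^{(p)}(S)=\limsup_{N\to\infty}\frac1N\log\ta_p(S^{\otimes N}).
\]
\end{definition}

A code is a relaxed code with defect zero, so $\ta\le\ta_p$. Deleting messages can only decrease the defect. Relaxed codes of equal size can also be added. If they have states $\rho_s$ and defects $\sigma_s$, and if $\kappa_s\ge0$ are nonzero matrices, then the operators $\bigoplus_sX^s_m\otimes\kappa_s^{1/2}$ and $\bigoplus_sY^s_m\otimes\kappa_s^{1/2}$ form a relaxed code with state and defect
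\begin{equation}\label{sum}
\bigoplus_s\rho_s\otimes\kappa_s\qquad\text{and}\qquad\bigoplus_s\sigma_s\otimes\kappa_s .
\end{equation}
Here the sums and the new tensor factors are placed in $R$, $K$ and $C$.

\subsection{Two constructions}
We write $T=T_+-T_-$ for the decomposition of a Hermitian operator into its positive and negative parts.

\begin{lemma}\label{two}
Let $M\ge2$.
\begin{enumerate}
\item Suppose that $X_m^\dag X_m=\rho\ne0$ for $1\le m\le M$, and that $X_mX_{m'}^\dag-E_{mm'}\in S^\perp\otimes\eL(C)$ for $m<m'$. Then there is a relaxed code of size $M$, with the same $C$, with state $\rho$ and defect $\sigma\le2M\bigoplus_{m<m'}|E_{mm'}|$.
\item If $T\in S^\perp\otimes\eL(C)$ is Hermitian and nonzero, there is a relaxed code of size $M$ with state $T_+$ and defect $MT_-\otimes I_{M-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $K$ have one summand $\eH\otimes C$ for each pair $m<m'$. Take a polar decomposition $E_{mm'}=V|E_{mm'}|$. On that summand set $Y_m=-V|E_{mm'}|^{1/2}$ and $Y_{m'}=|E_{mm'}|^{1/2}$, and let the other $Y$'s vanish. Then $Y_mY_{m'}^\dag=-E_{mm'}$. A positive block matrix with $j$ diagonal blocks is at most $j$ times its block diagonal. Applying this to each $Y_m^\dag Y_m$, which involves $M-1$ summands, gives the bound.

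(2) Take $v_1,\dots,v_M\in\C^{M-1}$ with $\langle v_m|v_{m'}\rangle=M\delta_{mm'}-1$, so that $\sum_m|v_m\rangle\langle v_m|=MI$. Set $X_m=T_+^{1/2}$ and $Y_m=T_-^{1/2}\otimes\langle v_m|$. Then $X_mX_{m'}^\dag+Y_mY_{m'}^\dag=T$ for $m\ne m'$. Also $T_+\ne0$, because $T$ is traceless.
\end{proof}

\begin{lemma}\label{theta}
We have $\tv(S)-2\le\ta_\infty(S)\le2\tv(S)$. Hence $C^{(\infty)}(S)=\log\tv(S)$.
\end{lemma}
\begin{proof}
If $2\le M<\tv(S)-1$, there is $T\in S^\perp\otimes\eL(C)$ with $\|T_-\|\le1$ and $\|T_+\|>M$. Lemma \ref{two}(2) then gives $\ta_\infty(S)\ge M$.

Conversely, take a relaxed code with $\|\sigma\|<\|\rho\|=1$. The block matrix $\Gamma=(X_mX_{m'}^\dag+Y_mY_{m'}^\dag)_{m,m'}$ is positive, and its norm is at least $\|\sum_mX_m^\dag X_m\|=M$. Its diagonal blocks have norm at most $2$. Let $2T$ be its off-diagonal part. Then $T\in S^\perp\otimes\eL(C\otimes\C^M)$ and $I+T\ge\Gamma/2$, so $\tv(S)\ge M/2$. The last claim follows because $\tv$ is multiplicative.
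\end{proof}

\section{Entanglement-assisted capacity}

\begin{thm}\label{main}
For every non-commutative graph $S$,
\[
C_{0E}(S)=\inf_{p\in[0,\infty]}C^{(p)}(S).
\]
Moreover, if $M$ is a positive integer with $\ta_p(S)\ge M$ for every $p\in[0,\infty]$, then
\begin{equation}\label{oneshot}
\ta(S\otimes D_{5M})\ge M(M+1)\qquad\text{and}\qquad C_{0E}(S)\ge\log\frac{M+1}5 .
\end{equation}
\end{thm}

The proof needs three lemmas. The first says that any part of the defect which fits under the state can be removed exactly. The idea is to divide the receiver's space into $M+1$ cells, and the messages into $M+1$ groups. Each group runs the relaxed code in all cells but its own, and stores the defect in its own cell. What remains of that cell is dealt with by the classical side channel alone.

\begin{lemma}\label{absorb}
Take a relaxed code of size $M$ for $S$ with state $\rho$. Let $K=K'\oplus K''$, and let $\sigma'$ and $\sigma''$ be the corresponding diagonal blocks of the defect. If $\sigma'\preceq\rho$, then $S\otimes D_{5M}$ has a relaxed code of size $M(M+1)$ with state $\rho\otimes I_{2(M+1)}$ and defect $2M\sigma''\otimes I_{M+1}$. In particular, if $K''=0$, this is a code.
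\end{lemma}
\begin{proof}
Write $Y_m=(Y'_m,Y''_m)$. There is a partial isometry $J:K'\to R$, isometric on the support of $\sigma'$, with $J\sigma'J^\dag\le\rho$. Every $Y'_m$ vanishes on $\ker\sigma'$, so replacing $Y'_m$ by $Y'_mJ^\dag$ does not change the products $Y'_mY'^\dag_{m'}$. We may therefore assume that $K'=R$ and $\sigma'\le\rho$.

Index the old messages by $\Z_M$. The new messages are the pairs $(m,g)\in\Z_M\times\Z_{M+1}$, and the new spaces are
\[
\widetilde R=R\otimes\C^{\Z_2}\otimes\C^{\Z_{M+1}},\qquad\widetilde K=K''\otimes\C^{\Z_{M+1}}.
\]
There are $4M$ symbols of the first kind, $z=(h,b,s)$ with $1\le h\le M$, $b\in\Z_2$ and $s=\pm1$. For these we set
\begin{align*}
\widetilde X_{(m,g),z}&=\tfrac1{\sqrt2}\big(X_{m+h}\otimes\langle b,\,g+h|+s\,Y'_{m+h}\otimes\langle b+1,\,g|\big),\\
\widetilde Y_{(m,g),z}&=\tfrac1{\sqrt2}\,Y''_{m+h}\otimes\langle g| .
\end{align*}
There are $M$ symbols of the second kind, $z\in\Z_M$. After enlarging $C$, choose $F:R\otimes\C^{\Z_2}\to\eH\otimes C$ with $F^\dag F=(\rho-\sigma')\otimes I_2$, and set
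\[
\widetilde X_{(m,g),z}=\delta_{mz}\,F\otimes\langle g|,\qquad\widetilde Y_{(m,g),z}=0 .
\]

We check orthogonality for $(m,g)\ne(m',g')$. For a symbol of the first kind, the mixed terms vanish because $b\ne b+1$. Hence
\begin{multline*}
\widetilde X_{(m,g),z}\widetilde X_{(m',g'),z}^\dag+\widetilde Y_{(m,g),z}\widetilde Y_{(m',g'),z}^\dag\\
=\tfrac12\delta_{gg'}\big(X_{m+h}X_{m'+h}^\dag+Y_{m+h}Y_{m'+h}^\dag\big),
\end{multline*}
which lies in $S^\perp\otimes\eL(C)$. For a symbol of the second kind the same expression contains the factor $\delta_{mz}\delta_{m'z}\delta_{gg'}=0$.

Next we compute $\sum_z\widetilde X_{(m,g),z}^\dag\widetilde X_{(m,g),z}$. The sum over $s$ removes the mixed terms. As $h$ varies, $m+h$ runs through $\Z_M$ and $g+h$ runs through $\Z_{M+1}\setminus\{g\}$. So the symbols of the first kind contribute
\[
\rho\otimes I_2\otimes(I-|g\rangle\langle g|)+\sigma'\otimes I_2\otimes|g\rangle\langle g| ,
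\]
and those of the second kind contribute $(\rho-\sigma')\otimes I_2\otimes|g\rangle\langle g|$. The total is $\rho\otimes I$ for every message. Finally, the message $(m,g)$ contributes $2\sigma''\otimes|g\rangle\langle g|$ to the defect.
\end{proof}

The second lemma uses P\'olya's theorem \cite[Theorem 56]{HLP} in one variable: if a real polynomial $g$ is positive on $[0,\infty)$, then $(1+t)^jg(t)$ has nonnegative coefficients for all large $j$.

\begin{lemma}\label{cat}
Let $\mathcal F$ be a family of pairs $(\rho,\sigma)$ of positive semidefinite matrices. Suppose that for every $p\in[0,\infty]$ some pair satisfies $\nu_p(\sigma)<\nu_p(\rho)$. Then there are finitely many $(\rho_s,\sigma_s)\in\mathcal F$ with $\rho_s\ne0$, and nonzero matrices $\kappa_s\ge0$, such that
$\bigoplus_s\sigma_s\otimes\kappa_s\preceq\bigoplus_s\rho_s\otimes\kappa_s$.
\end{lemma}
\begin{proof}
By continuity and compactness there are finitely many pairs, and $\lambda\in(0,1)$, with $\min_s\nu_p(\sigma_s)/\nu_p(\rho_s)<\lambda^2$ for all $p$. Round the nonzero eigenvalues of $\rho_s$ down, and those of $\sigma_s$ up, to integer powers of $\lambda$. The rounded pairs still satisfy the hypothesis, and it is enough to treat them. Scalars can be moved into $\kappa_s$, so we may assume that $\max(\|\rho_s\|,\|\sigma_s\|)=1$.

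Let $f_s(t)$ be the polynomial whose $k$-th coefficient is the multiplicity of $\lambda^k$ in $\rho_s$ minus its multiplicity in $\sigma_s$. Then $f_s(\lambda^p)=\tr\rho_s^p-\tr\sigma_s^p$, and $f_s(0)>0$ if $\|\sigma_s\|<\|\rho_s\|$. Hence $\max_sf_s>0$ on $[0,1]$. Approximate $\max(f_s,0)$ uniformly on $[0,1]$ by rational polynomials $h_s$, and put $g_s=h_s^2+\eta$ with a small rational $\eta>0$. Then $f=\sum_sg_sf_s$ is close to $\sum_s\max(f_s,0)^3$, so we can arrange that $f>0$ on $[0,1]$.

Write $f(t)/(1-t)=\sum_ka_kt^k$, so that $a_k=f(1)>0$ for $k\ge\deg f$. For $d\ge\deg f$, the truncations $f^{[d]}=\sum_{k\le d}a_kt^k$ increase with $d$ on $[0,\infty)$. Their limit is positive on $[0,1)$ and infinite on $[1,\infty)$, and the first of them is already positive for all large $t$. By compactness, some $f^{[d]}$ is positive on $[0,\infty)$. By P\'olya's theorem, for large $j$ the polynomials $(1+t)^jg_s$ and $(1+t)^jf^{[d]}$ have nonnegative coefficients. The same then holds for the series $(1+t)^jf/(1-t)$.

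Choose an integer $u>0$ such that all the polynomials $u(1+t)^jg_s$ have integer coefficients. Let $\kappa_s$ be diagonal, the multiplicity of $\lambda^k$ being the $k$-th coefficient of $u(1+t)^jg_s$. The number of eigenvalues $\ge\lambda^k$ of $\bigoplus\rho_s\otimes\kappa_s$, minus the same number for $\bigoplus\sigma_s\otimes\kappa_s$, is the $k$-th coefficient of $u(1+t)^jf/(1-t)$. This is nonnegative for every $k$, as required.
\end{proof}

The third lemma lets us use different block lengths for different $p$. Let $P\subseteq[0,\infty]$ be compact. Call $(S,M)$ \emph{approximable on} $P$ if, for every $\delta>0$, there is a relaxed code of size $M$ for $S$ with $\nu_p(\sigma)\le\delta\nu_p(\rho)$ for all $p\in P$.

\begin{lemma}\label{boost}
\begin{enumerate}
\item If a relaxed code of size $M$ for $S$ is good at every $p\in P$, then $(S\otimes D_{5M},M(M+1))$ is approximable on $P$.
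\item If $(S_1,M_1)$ and $(S_2,M_2)$ are approximable on $P$, then so is $(S_1\otimes S_2,M_1M_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apply \eqref{sum} with $\kappa=\bigoplus_{l=0}^{j-1}\rho^{\otimes(j-1-l)}\otimes\sigma^{\otimes l}$. Put $\tau_l=\rho^{\otimes(j-l)}\otimes\sigma^{\otimes l}$. Up to the order of tensor factors, the new state is $\tau_0\oplus\dots\oplus\tau_{j-1}$ and the new defect is $\tau_1\oplus\dots\oplus\tau_j$. So Lemma \ref{absorb} applies with $\sigma''=\tau_j$. For the resulting relaxed code, the ratio of $\nu_p$ of the defect to $\nu_p$ of the state is at most $2M(M+1)(\nu_p(\sigma)/\nu_p(\rho))^j$. This tends to $0$ uniformly on $P$.

(2) Take the tensor products of the operators $(X_m,Y_m)$ of two relaxed codes. Use $R_1\otimes R_2$ as the new $R$, and the other three summands of $(R_1\oplus K_1)\otimes(R_2\oplus K_2)$ as the new $K$. The state is $\rho_1\otimes\rho_2$. The diagonal blocks of the defect are $M_1\rho_1\otimes\sigma_2$, $M_2\sigma_1\otimes\rho_2$ and $\sigma_1\otimes\sigma_2$. If both ratios are at most $\delta$, the new one is at most $3(M_1\delta+M_2\delta+\delta^2)$.
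\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\ta_p(S)\ge M$ for every $p$. By Lemma \ref{cat} and \eqref{sum}, there is a relaxed code of size $M$ with $\sigma\preceq\rho$. Lemma \ref{absorb} with $K''=0$, followed by Lemma \ref{side}, gives \eqref{oneshot}.

Clearly $C_{0E}\le C^{(p)}$ for all $p$. For the converse, let $0\le\beta<\inf_pC^{(p)}(S)$. For each $p$, some power $S^{\otimes N}$ has a relaxed code of size at least $5\cdot2^{N\beta}$ which is good at $p$, and hence on a compact neighbourhood of $p$. Finitely many of these neighbourhoods $P_s$ cover $[0,\infty]$. Let $N_s$ and $M_s$ be the corresponding block lengths and sizes.

Let $N$ be a common multiple of the $N_s$, and put $c_s=(5M_s)^{N/N_s}$ and $c=\prod_sc_s$. Apply Lemma \ref{boost}(1), take $N/N_s$ copies, and tensor with the trivial code for $D_{c/c_s}$. By Lemma \ref{boost}(2), $S^{\otimes N}\otimes D_c$ has a relaxed code that is good on $P_s$ and has size
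\[
\frac c{c_s}\big(M_s(M_s+1)\big)^{N/N_s}\ge c\,2^{N\beta}.
\]
So \eqref{oneshot} applies to $S^{\otimes N}\otimes D_c$ with $M=\lceil c2^{N\beta}\rceil$, and gives $\ta(S^{\otimes N}\otimes D_{5Mc})\ge M(M+1)$. By Lemma \ref{side}, $NC_{0E}(S)\ge N\beta-\log5$. Now let $N\to\infty$.
\end{proof}

\section{Stability of unitary codes}

A nearly orthogonal unitary code yields two relaxed codes. The obvious one is good for large $p$. For small $p$ we use the same data with the opposite sign.

\begin{thm}\label{unitary}
Let $M\ge2$, let $U_1,\dots,U_M$ be unitaries on $\eH$, let $I\le\rho\le\chi I$, and let $0<\eps<1/(2M)$. Suppose that for $m\ne m'$ the operator $U_m\rho U_{m'}^\dag$ is within $\eps$ of $S^\perp$ in operator norm. Then
\[
C_{0E}(S)\ge(1-\gamma)\log M-\log5,\qquad\text{where }\ \gamma=\frac{\log(2\chi M^2)}{\log\big(1/(2M\eps)\big)} .
\]
\end{thm}
\begin{proof}
Put $L=\lfloor M^{1-\gamma}\rfloor<M$ and $p_0=\log M/\log(1/(2M\eps))$. We may assume $L\ge2$, since otherwise the bound is negative. By \eqref{oneshot}, it suffices to show that $\ta_p(S)\ge L$ for all $p$. Choose $T_{mm'}=T_{m'm}^\dag\in S^\perp$ within $\eps$ of $U_m\rho U_{m'}^\dag$.

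Lemma \ref{two}(1) gives a relaxed code of size $M$ with $C=\C$, state $\rho$ and $\|\sigma\|\le2M\eps<1$. It is good at $\infty$. Each $Y_m$ has rank at most $n$, so $\rk\sigma\le Mn$. For $p>p_0$ we get $\tr\sigma^p\le Mn(2M\eps)^p<n\le\tr\rho^p$.

For $p\le p_0$, consider the block matrix $T=(T_{mm'})$ with zero diagonal blocks. It is within $1/2$ of a matrix unitarily equivalent to $\rho\otimes(J_M-I_M)$, where $J_M$ is the all-ones matrix. So $T$ has $(M-1)n$ eigenvalues $\le-1/2$, and its other $n$ eigenvalues are at most $\chi M$. Apply Lemma \ref{two}(2) to $-T$, with size $L$. The state is $T_-$, the defect is $\sigma=LT_+\otimes I_{L-1}$, and
\[
\frac{\tr\sigma^p}{\tr T_-^p}\le\frac{L-1}{M-1}(2\chi LM)^p<\frac LM(2\chi M^2)^{p_0}=\frac LM\,M^\gamma\le1 .\qedhere
\]
\end{proof}

Let $\Pi_S$ be the orthogonal projection of $\eL(\eH)$ onto $S$. We write $S\to S_0$ if $\Pi_S\to\Pi_{S_0}$. This is convergence among operator systems of the same dimension.

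\begin{thm}\label{stable}
If $S_0^{\otimes N}$ has a unitary code of size $M$ with invertible $\rho$, then
\[
\liminf_{S\to S_0}C_{0E}(S)\ge\frac1N\log M .
\]
\end{thm}
\begin{proof}
Assume $M\ge2$, fix $j$, and take the $j$-th tensor power of the code, with its state rescaled to be at least $I$. Since $\Pi_{S^{\otimes jN}}=\Pi_S^{\otimes jN}$, it satisfies the hypothesis of Theorem \ref{unitary} for $S^{\otimes jN}$, with $\eps\to0$ as $S\to S_0$. Hence $\liminf jN\,C_{0E}(S)\ge j\log M-\log5$. Let $j\to\infty$.
\end{proof}

\begin{cor}
Suppose that, for infinitely many $N$, one can send $\lceil2^{N\beta}\rceil$ messages through $N$ uses of a channel by applying unitaries to one half of a maximally entangled state on $\eH^{\otimes N}\otimes\eH^{\otimes N}$, with maximal error probability $e_N$. If $e_N^{1/N}\to0$, then $C_{0E}(S)\ge\beta$.
\end{cor}
\begin{proof}
There is $c>0$ with $\sum_{k,l}|\tr F_k^\dag F_lB|^2\ge c\|\Pi_SB\|_2^2$ for all $B$. This inequality between positive forms holds for $N$ uses with $c^N$. The output states $\omega_m$ therefore satisfy
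\[
\tr\omega_m\omega_{m'}\ge(c/n^2)^N\|\Pi_{S^{\otimes N}}(U_mU_{m'}^\dag)\|_2^2 .
\]
For $m\ne m'$ the left side is at most $\|\sqrt{\omega_m}\sqrt{\omega_{m'}}\|_1^2\le4e_N$, since the decoding measurement cannot decrease the fidelity. So for $\beta>0$ Theorem \ref{unitary} applies to $S^{\otimes N}$, with $\chi=1$ and $\gamma\to0$.
\end{proof}

\section{Commuting Kraus operators}

Commuting normal Kraus operators $F_1,\dots,F_r$ on $\eH$ are diagonal in some orthonormal basis. Write $F_k=\sum_x\phi_x(k)|x\rangle\langle x|$. The channel is then described by $n$ unit vectors $\phi_x\in\C^r$. When $r$ orthonormal vectors each occur $t$ times, $S$ is spanned by $r$ idempotents of rank $t$. Apart from the trivial idempotent, this is the pseudocyclic case of \cite{FS}, where $\ta_U\ge rt^2$. The same bound holds more generally.

\begin{lemma}\label{blocks}
Let $S$ consist of diagonal matrices. Suppose that the basis splits into $t$ blocks, so that each element of $S$ has the same trace on all the blocks. Then $S$ has a unitary code of size $nt$ with $\rho=I$, and $\alpha_q(S)\ge t$.
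\end{lemma}
\begin{proof}
Let $\Sigma$ be a cyclic shift of the basis, and let $Z$ act as $e^{2\pi ij/t}$ on the $j$-th block. Take $U_{a,b}=Z^b\Sigma^a$ with $a\in\Z_n$ and $b\in\Z_t$. If $a\ne a'$, then $U_{a,b}U_{a',b'}^\dag$ has zero diagonal. If $a=a'$ and $b\ne b'$, it equals $Z^{b-b'}\in S^\perp$. Since $I\in S$, the blocks have equal size, and the projection $P$ onto the span of their indicator vectors satisfies $PSP=\C P$.
\end{proof}

The ordinary entanglement-assisted capacity is \cite{BSST}
\[
C_E(\eN)=\max_\tau\big[H(\tau)+H(\eN(\tau))-H(\widehat\eN(\tau))\big],
\]
where $\tau$ runs over input states, $H$ is the entropy, and $\widehat\eN(\tau)$ is the matrix $(\tr F_k\tau F_l^\dag)_{k,l}$. It is continuous in the Kraus operators and is an upper bound on $C_{0E}$.

\begin{thm}\label{open}
Let $n=rt$, and let $\eN_0$ have $r$ commuting normal Kraus operators whose vectors $\phi_x$ split into $t$ orthonormal bases of $\C^r$. Then
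\[
C_{0E}(\eN_0)=C_E(\eN_0)=\log(rt^2).
\]
Suppose also that its non-commutative graph $S_0$ has dimension $r^2$. Then for every $\delta>0$, every channel $\eN$ with $r$ Kraus operators, commuting or not, which are sufficiently close to those of $\eN_0$ satisfies
\[
\log(rt^2)-\delta\le C_{0E}(\eN)\le C_E(\eN)\le\log(rt^2)+\delta .
\]
\end{thm}
\begin{proof}
On each of the $t$ blocks, $F_k^\dag F_l$ has trace $\delta_{kl}$. Lemma \ref{blocks} gives a unitary code of size $nt=rt^2$ with $\rho=I$.

Let $\tau$ be a state, $\pi$ its diagonal, and $\bar\pi$ the induced distribution on the blocks. Both $\tau$ and $\eN_0(\tau)$ have diagonal $\pi$, so their entropies are at most $H(\pi)$. We have $\widehat\eN_0(\tau)=\sum_x\pi_x|\phi_x\rangle\langle\phi_x|$. By concavity, its entropy is at least the average entropy of $\pi$ conditioned on a block, which is $H(\pi)-H(\bar\pi)$. Hence $C_E(\eN_0)\le\max_\pi[H(\pi)+H(\bar\pi)]=\log(nt)$. This proves the first claim.

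If $\dim S_0=r^2$, the operators $F_k^\dag F_l$ are linearly independent. So $S\to S_0$ when the Kraus operators converge. The second claim now follows from Theorem \ref{stable} and the continuity of $C_E$.
\end{proof}

\noindent{\bf Remark:} Both hypotheses can be met whenever $t\ge r^2$: take $r^2$ unit vectors whose projections span $\eL(\C^r)$, and complete each of them to a basis. So for $n=rt$ with $t\geq r^2$, and any $\delta>0$, the inequality $C_E-C_{0E}<\delta$ holds on a nonempty open set of channels on $\C^n$ with $r$ Kraus operators, and in particular on a set of positive measure.\\

\noindent{\bf Remark:} If no two of the $\phi_x$ are parallel, the joint eigenspaces of the $F_k^\dag F_l$ are lines, and yet $\alpha_q(S_0)\ge t$. So the description of $\alpha_q$ by joint eigenspaces in \cite[Section 4]{FS} does not extend from Bose--Mesner algebras to all commuting Kraus operators. We do not use it.\\

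One might suspect that the code of Lemma \ref{blocks} simply deforms along with $S$. The next example shows that it need not, even asymptotically. Let $t\ge3$, and index a basis of $\eH$ by the $n=2t$ arcs obtained by orienting each edge of the cycle on $\Z_t$ in both ways. Let $A_v$ and $B_v$ be the projections onto the arcs leaving and entering the vertex $v$. For $\eps\ge0$ define the diagonal operator system
\[
S_\eps=span\{I,\ g_v:v\ne0\},\qquad g_v=(1+\eps)A_v-B_v .
\]
The basis vectors are perfectly distinguishable, so the unassisted zero-error classical capacity is $\log n$.

\begin{thm}
We have $\alpha_q(S_0)\ge n/2$, and $S_0$ has a unitary code of size $n^2/2$ with $\rho=I$. For every $\eps>0$ and every $N$, we have $\alpha_q(S_\eps^{\otimes N})\le4^N$, and every unitary code for $S_\eps^{\otimes N}$ with $\rho=I$ has size at most $(4n)^N$. Nevertheless,
\[
\liminf_{\eps\to0}C_{0E}(S_\eps)\ge2\log n-1 .
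\]
\end{thm}
\begin{proof}
For $\eps=0$, each $g_v$ has trace $0$ on each pair of opposite arcs, so Lemma \ref{blocks} gives the first claim. Moreover, the $g_v$ with $v\ne0$ are then traceless, and they are linearly independent because the cycle is connected. Hence $S_\eps\to S_0$, and Theorem \ref{stable} gives the last claim.

Let $\eps>0$. Then $\sum_vg_v=\eps I$, so $g_0\in S_\eps$ as well. The identity on $\eH^{\otimes N}$ is therefore a linear combination of the operators $g=g_{v_1}\otimes\dots\otimes g_{v_N}\in S_\eps^{\otimes N}$. Each of these has rank $4^N$ and trace $(2\eps)^N\ne0$. If $PS_\eps^{\otimes N}P=\C P$ with $P\neq0$, then $PgP$ is a nonzero multiple of $P$ for some such $g$, so $\rk P\le4^N$. For a unitary code with $\rho=I$, we have $\tr gU_mU_{m'}^\dag=\delta_{mm'}\tr g$. So the operators $gU_m$ are linearly independent, and they lie in a space of dimension $4^Nn^N$.
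\end{proof}

\section{Classical channels}

Let $G$ be a graph on $n$ vertices. Its \emph{approximate quantum independence number} $\alpha_{qa}(G)$ is the largest $M$ with the following property. For every $\eps>0$ there are projective measurements $(P_{m,x})_{x\in V(G)}$, $1\le m\le M$, on some $\C^d$, such that
\begin{equation}\label{qa}
\tr P_{m,x}P_{m',y}\le\eps d\qquad(m\ne m',\ x\simeq y).
\end{equation}
There are graphs for which this number is larger than the one obtained with $\eps=0$ \cite{KPS}, so such measurements cannot in general be corrected. Their rate can nevertheless be attained with no error.

\begin{thm}
For every graph $G$, we have $C_{0E}(S_G)\ge\log\alpha_{qa}(G)$.
\end{thm}
\begin{proof}
Tensor products of measurements show that $\alpha_{qa}$ is supermultiplicative under the strong product, and $S_G^{\otimes N}$ corresponds to the $N$-th strong power of $G$. By \eqref{oneshot}, applied to these powers, it suffices to show that $\ta_p(S_G)\ge M-2$ for all $p$ whenever $M=\alpha_{qa}(G)\ge4$. Below, $o(\cdot)$ refers to $\eps\to0$ in \eqref{qa}.

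Consider the isometries $X_m=\sum_x|x\rangle\otimes P_{m,x}$, and for $m\neq m'$ let
\[
E_{mm'}=\sum_{x\simeq y}|x\rangle\langle y|\otimes P_{m,x}P_{m',y}.
\]
Then $T_{mm'}:=X_mX_{m'}^\dag-E_{mm'}$ lies in $S_G^\perp\otimes\eL(\C^d)$. The range of $X_m$ is the $d$-dimensional space $W_m=\bigoplus_x|x\rangle\otimes P_{m,x}\C^d$. The operator $E_{mm'}$ maps $W_{m'}$ into $W_m$ and vanishes on $W_{m'}^\perp$. It satisfies $\|E_{mm'}\|\le n^2$ and $\|E_{mm'}\|_2^2\le n^2\eps d$.

If $0<p<\infty$, it follows that $\tr|E_{mm'}|^p=o(d)$. Lemma \ref{two}(1), with $\rho=I_d$, gives $\ta_p(S_G)\ge M$.

For $p=0$, let $T=(T_{mm'})$ have zero diagonal blocks. It is supported on $\bigoplus_mW_m$. There it differs from a matrix unitarily equivalent to $I_d\otimes(J_M-I_M)$ by a matrix of squared Hilbert--Schmidt norm $o(d)$. By the Hoffman--Wielandt inequality, $\rk T_+=d+o(d)$ and $\rk T_-=(M-1)d+o(d)$. Lemma \ref{two}(2), applied to $-T$, gives $\ta_0(S_G)\ge M-1$.

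For $p=\infty$, put $Q_x=\sum_mP_{m,x}$ and $B_{xy}=\tr Q_xQ_y/(Md)$. The matrix $B$ is positive semidefinite, its entries sum to $M$, its trace is $1+o(1)$, and its entries on the edges are $o(1)$. Passing to a limit point gives $\vartheta(G)\ge M$, by \cite[Theorem 4]{Lov}. Lemma \ref{theta} gives $\ta_\infty(S_G)\ge M-2$.
\end{proof}

\section{Open problems}

Several questions remain.

\begin{enumerate}
\item Is there a single-letter expression for $C^{(p)}$ for some finite $p$, at least for channels with commuting Kraus operators?

\item Can the assumptions that the code is unitary and that $\rho$ is invertible be removed from Theorem \ref{stable}? How large is the neighbourhood in Theorem \ref{open}?

\item The states that we construct have Schmidt coefficients on many scales. Can maximally entangled states, with arbitrary encodings, attain the capacity of $S_\eps$? The choice of the shared state for one use of a classical channel is studied in \cite{Man}.

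\item Is $C_{0E}(S_G)$ equal to the regularization of $\log\alpha_{qa}(G)$ for every graph?
\end{enumerate}

\end{document}
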